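# The Price of Hiding Data in Random Coupling Weights for Average Consensus on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gao and Wang protect the initial values in push-sum by using random, possibly negative, coupling weights in the first $K+1$ iterations. Their guarantee is that an adversary's observations remain consistent with other initial values. We ask how small the total variation distance between the distributions of these observations can be made. We consider positive inputs of unknown scale and bounded ratio, a strongly connected graph with at least three nodes and no cut node, and weights drawn independently of the data and independently across nodes. Up to constants depending on the network size and the ratio bound, the optimal leakage is $1/(1+\Lambda)$, where $\Lambda$ is the budget for the sum of the logarithms of the $\ell_1$ norms of the weight matrices. In particular, nonnegative weights always leak a constant. If the signed matrices have norm at most $B\ge3$, the optimum has order $1/((K+1)\ln B)$. If their weights are also redrawn independently at every iteration, it has order $1/\ln B$ for every $K$. We then show that one additional stored number per node removes the need for negative weights. A linear, noise-free algorithm with nonnegative weights reaches the exact average with leakage $O(K^{-1/4})$ on each fixed network.

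## I. Introduction

Average consensus lets the nodes of a network compute the mean of their initial values through local exchanges. On directed graphs the standard method is push-sum [2], whose first messages disclose each node's value to its out-neighbors. Gao and Wang [1] prevent this disclosure using the dynamics alone. During iterations $0,\ldots,K$, each node uses secret real coupling weights that sum to one. The method is linear and exact, and it needs no knowledge of the scale of the data.

The privacy proof in [1] exhibits other weights under which other initial values would produce the same observations. It does not consider how likely those weights are. It therefore gives the same guarantee for every $K$, and it does not say how the weights should be distributed. What do the sign of the weights, their size, and the length of the masking phase provide against an adversary who performs a statistical test?

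Statistical guarantees are known for other mechanisms. Differential privacy gives one at the cost of exactness [3]. Correlated additive noise retains exactness [4], [5], but the noise must be large relative to the data. Modular masks give perfect privacy when a range for the inputs is known [6], and Gao and Wang adopted such masks in their later work [7]. Perfectly private summation over infinite domains meets classical obstructions [8]. Meanwhile, the weight-based approach has been combined with state decomposition [9], [10] and developed further in [11], and private push-sum has been used as a subroutine for learning [12]. The guarantee against curious nodes in [10] is again one of consistency. We are not aware of earlier matching bounds on the statistical leakage of weight-based consensus.

In this paper we determine the order of the optimal leakage for positive inputs of bounded ratio, on graphs with no cut node, when nodes draw their weights independently of one another and of the data. The main step is a converse that allows any number of iterations and any dependence over time within a node. It shows that negative weights are necessary. It also shows that a longer masking phase improves the order of the leakage only if the weights are dependent over time. We then prove a separation: if each node may also store an unreleased part of its input, nonnegative weights achieve arbitrarily small leakage.

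Several ingredients are borrowed. Absorbing a change of inputs into messages between honest nodes is the argument of [1], [6]. Log-uniform multiplicative masks are a standard device. A hidden substate appears in [9], [10]. Gradual injection of the input appears in the work of Sabater, Ben Mokhtar and Ramon [13], where it is masked by additive Gaussian noise. Our cost $\Lambda$ is analogous to the logarithmic negativity measure for quasi-probabilities in [14].

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\ldots,N\}$ without self edges. As in [1], $(j,i)\in\mathcal E$ means that $i$ can send to $j$. The neighbor sets of $i$ are $\mathcal N_i^{out}$ and $\mathcal N_i^{in}$. A *weak component* is a connected component when directions are ignored.

**Assumption 1.** $N\ge3$, $\mathcal G$ is strongly connected, and deleting any one node leaves a single weak component.

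The directed ring is an example. The last condition is used only in the lower bounds. For $\mathbf m\in\mathbb R^{\mathcal E}$, write the net outflow at node $i$ as

$$(\operatorname{div}\mathbf m)_i=\sum_{j\in\mathcal N_i^{out}}m_{ji}-\sum_{l\in\mathcal N_i^{in}}m_{il}.$$

### B. Push-Sum with Random Coupling Weights

Fix $R>1$. The vector of initial values lies in

$$\mathcal X_R=\{\mathbf x\in(0,\infty)^N:\ \max_i x_i\le R\min_i x_i\},$$

and its average is $\alpha$. No bound on $\alpha$ is assumed. Our algorithms do not need to know $R$, and our lower bounds apply also to every larger input set. Unless stated otherwise, constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $N$ and $R$.

**Definition 1.** A *weight-based algorithm* starts from $\mathbf s(0)=\mathbf x$ and $\mathbf w(0)=\mathbf 1$ and iterates

$$\mathbf s(k+1)=\mathbf P(k)\mathbf s(k),\qquad \mathbf w(k+1)=\mathbf P_w(k)\mathbf w(k).$$

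The matrices are real and random, have column sums one, and are supported on $\mathcal E$ and the diagonal. Their joint law does not depend on $\mathbf x$. Node $i$ owns column $i$ and sends $p_{ji}(k)s_i(k)$ and $p^w_{ji}(k)w_i(k)$ to node $j$. The $N$ sequences $(p_{\cdot i}(k))_{k\ge0}$ are independent of one another.

The algorithm is *exact* if $s_i(k)/w_i(k)\to\alpha$ almost surely for every $i$ and every $\mathbf x\in\mathcal X_R$. It has *fresh weights* if the columns $p_{\cdot i}(k)$ are also independent over $k$.

Let $\|\mathbf P\|$ be the largest $\ell_1$ norm of a column. Then $\|\mathbf P(k)\|\ge1$, with equality exactly when $\mathbf P(k)$ is nonnegative. We call

$$\sum_{k\ge0}\ln\|\mathbf P(k)\|$$

the *negativity*. A *$(K,B)$-algorithm* is a weight-based algorithm with $\|\mathbf P(k)\|\le B$ for $k\le K$ and nonnegative $\mathbf P(k)$ afterwards. The range $(-10,10)$ used in the experiments of [1] gives $B\le10N$.

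We use the following convergence result.

**Fact 1** ([1, Theorem 1]). Let $\mathcal G$ be strongly connected and let $\mathbf w(k_0)=\mathbf 1$. Suppose that for $k\ge k_0$ we have $\mathbf P(k)=\mathbf P_w(k)$, and that all edge weights and self weights exceed a fixed $\varepsilon>0$. Then each ratio $s_i(k)/w_i(k)$ converges geometrically to $\mathbf 1^T\mathbf s(k_0)/N$.

By *ordinary push-sum* we mean the case in which all edge weights and the self weight of node $i$ equal $1/(|\mathcal N_i^{out}|+1)$.

## III. The Optimal Weight-Based Algorithm and Performance Analysis

We begin with the attack model and the measure of privacy.

**Definition 2.** A set $\mathcal A$ of honest-but-curious nodes follows the algorithm and pools its information. Its view $\mathcal I_{\mathcal A}(\mathbf x)$ consists of its members' initial values, their random choices, and all messages they send or receive.

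**Definition 3.** Write $\mathbf x\sim_{\mathcal A}\mathbf x'$ if the two vectors agree on $\mathcal A$ and have equal sums on every weak component of $\mathcal G-\mathcal A$. The *leakage* of an algorithm is

$$\delta=\sup\big\{d_{TV}\big(\mathcal I_{\mathcal A}(\mathbf x),\mathcal I_{\mathcal A}(\mathbf x')\big):\ \mathcal A\subset\mathcal V,\ \ \mathbf x,\mathbf x'\in\mathcal X_R,\ \ \mathbf x\sim_{\mathcal A}\mathbf x'\big\},$$

where $d_{TV}$ is the total variation distance between the laws.

When $\mathcal G-\mathcal A$ is weakly connected, small leakage means that $\mathcal A$ learns almost nothing beyond its own inputs and the average.

Consistency does not imply small leakage. Suppose that $p_{ji}(0)$ is uniform on $(-10,10)$. The first message to $j$ is then uniform on $(-10x_i,10x_i)$, and it distinguishes $x_i$ from $2x_i$ with total variation distance $1/2$.

### A. Average Consensus Algorithm with Log-Uniform Weights

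The example suggests spreading the logarithm of a weight over a long interval. To keep individual weights bounded, a node can send the resulting large message in geometrically growing installments.

---

**Algorithm 1:** Log-uniform weights sent in installments

1. The public parameters are $L>0$, $h>1$, and an integer $n\ge1$. In the *sequential* version, the turn of node $i$ consists of iterations $(i-1)n,\ldots,in-1$. In the *parallel* version, $n=1$ and every node takes its turn at iteration $0$. Set $\sigma_0=0$ and $\sigma_t=h^{t-n}$ for $1\le t\le n$.
2. Node $i$ draws independent variables $\xi_{ji}$, uniform on $[0,L]$, for $j\in\mathcal N_i^{out}$. It sets $Z_i=\sum_je^{\xi_{ji}}$.
3. At the $t$-th iteration of its turn, node $i$ uses
$$p_{ji}=-\frac{(\sigma_t-\sigma_{t-1})e^{\xi_{ji}}}{1+\sigma_{t-1}Z_i},\qquad p_{ii}=1-\sum_{j\ne i}p_{ji}.$$
Outside its turn it uses $p_{ii}=1$ and $p_{ji}=0$. Throughout the turns, $\mathbf P_w=\mathbf I$.
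4. After the last turn, all nodes run ordinary push-sum.

---

### B. Convergence and Privacy-Preserving Performance Analysis

**Lemma 1.** If $\mathbf x,\mathbf x'\in\mathcal X_R$ and $\mathbf x\sim_{\mathcal A}\mathbf x'$, there is $\mathbf g\in\mathbb R^{\mathcal E}$ that vanishes on all edges touching $\mathcal A$ and satisfies $\operatorname{div}\mathbf g=\mathbf x'-\mathbf x$ and $\|\mathbf g\|_\infty\le N\alpha$.

*Proof:* Choose a spanning tree, ignoring directions, in each weak component of $\mathcal G-\mathcal A$. Deleting a tree edge splits its tree into two parts. Assign to that edge the sum of $x'_l-x_l$ over the part containing its sender. Assign zero to all other edges. The divergence is as required because $\mathbf x'-\mathbf x$ sums to zero on each tree. Each assigned value is a difference of two numbers in $[0,N\alpha]$. ∎

**Theorem 1.** Under Assumption 1, both versions of Algorithm 1 are exact and have $\delta\le6N^3R/L$.

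*Proof:* The turns preserve $\mathbf 1^T\mathbf s$, so Fact 1 gives exactness.

Let $y_i$ be the state of node $i$ when its turn begins. By induction, its state just before step $t$ of the turn is $y_i(1+\sigma_{t-1}Z_i)$. At that step it sends $(\sigma_t-\sigma_{t-1})m_{ji}$, where $m_{ji}=-e^{\xi_{ji}}y_i$. The state vector after all turns is $\mathbf x-\operatorname{div}\mathbf m$.

Fix $\mathbf x\sim_{\mathcal A}\mathbf x'$. By scaling, assume $\alpha=1$, so all inputs lie in $[1/R,R]$ and are at most $N$. Take $\mathbf g$ from Lemma 1. We couple the two executions node by node so that $\mathbf m'=\mathbf m+\mathbf g$ and the nodes of $\mathcal A$ make the same random choices. If this succeeds, the states after the turns agree, and so do the complete views.

Suppose that the coupling has succeeded before node $i$. Then $|y_i'-y_i|\le N^2$. If $i\in\mathcal A$, then $y_i'=y_i$, and we use the same $\xi_{ji}$ in both executions.

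For $i\notin\mathcal A$, use a maximal coupling on each out-edge. The density of $e^\xi|y|$ is decreasing on its support and has maximum $1/(L|y|)$. Hence, for $yy'>0$,

$$d_{TV}\big(-e^\xi y+g,\,-e^\xi y'\big)\le\frac{|\ln(y'/y)|+|g|/|y|}{L}.\tag{1}$$

There are two cases.

*Case I: no in-neighbor of $i$ has an earlier turn.* Then $y_i=x_i$ and $y_i'=x_i'$, so (1) is at most $(2\ln R+NR)/L$.

*Case II: some in-neighbor has an earlier turn.* If $|y_i|\ge2N^2$, then $y_i'/y_i\in[1/2,3/2]$, and (1) is at most $1/L$.

It remains to bound the probability that some node in Case II, honest or not, has $|y_i|<2N^2$. Let $l$ be the last in-neighbor to act before $i$. Then $y_i=v-e^{\xi_{il}}y_l$, where $(v,y_l)$ is independent of $\xi_{il}$. The density bound gives

$$\Pr\big(|y_l|\ge1/R,\ |y_i|<2N^2\big)\le4N^2R/L.$$

At the first node where this exception occurs, $|y_l|\ge1/R$ does hold. The total failure probability is therefore at most

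$$\frac{4N^3R+N^2(2\ln R+NR)}{L}\le\frac{6N^3R}{L}.\qquad∎$$

### C. A Matching Lower Bound

We now show that no choice of weight distributions improves the order of this trade-off.

**Theorem 2.** Under Assumption 1, there is $c=c(N,R)>0$ such that the following hold for every exact weight-based algorithm.

(a) If its negativity is almost surely at most $\Lambda$, then $\delta\ge c/(1+\Lambda)$.

(b) If it has fresh weights and $\|\mathbf P(k)\|\le B$ for all $k$, then $\delta\ge c/(1+\ln B)$.

Both bounds hold already for a single curious node and inputs that differ in two coordinates.

Examining the first message is not enough, since the early weights may be tiny and spread over arbitrarily many scales. Later messages mix several inputs, and the observer cannot tell when mixing has begun. We therefore stop at the first deterministic time at which some node has a fixed small probability of being active. Independence makes it likely that such a node is acting alone. We test a small power of the observed traffic, so that the remaining executions cannot cancel the signal.

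Fix the constants

$$\rho=\min\Big\{\frac12,\frac{R-1}{R+1}\Big\},\quad c_1=\frac{\rho}{4e},\quad c_2=5e^2N,\quad \mu=\frac{\rho}{20e^4N},$$

$$\beta=\frac{c_1}{2N(c_1+c_2)},\quad \zeta=\frac{c_1\beta\mu}{4(c_1+c_2)},\quad M_0=\frac{7N^2}{\rho}.$$

For $M\ge M_0$, put

$$\nu=\frac1{\ln M},\qquad \eta=\mu^{\ln M},\qquad \psi(u)=\min\{u,M^2\}^{\nu}\quad(u\ge0).$$

Then $M^\nu=e$, $\eta^\nu=\mu$, $\eta\le M^{-8}$, and $0\le\psi\le e^2$. For $f:[-\rho,\rho]\to[0,\infty)$, define

$$J(f)=\frac1\rho\int_0^\rho\big[\psi(f(\theta))-\psi(f(-\theta))\big]\,d\theta.$$

**Lemma 2.** Let $f(\theta)=\|\mathbf u+\theta\mathbf v\|_1$, where $\mathbf u,\mathbf v$ are real vectors of any finite dimension.

(a) $J(f)\ge-5\nu\,\psi(\max f)$.

(b) If $0\le\tau\le M$ and $|f(\theta)-\tau(1+\theta)|\le\rho\tau/4$ on $[-\rho,\rho]$, then $J(f)\ge\nu\rho\tau^\nu/2$.

*Proof:* See the Appendix. ∎

Define the *activity* of node $l$ and its running total by

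$$a_l(k)=\sum_{j\ne l}|p_{jl}(k)|,\qquad S_l(k)=\sum_{t=0}^ka_l(t),\qquad S_l(-1)=0.$$

Let

$$T=\min\big\{k\ge0:\ \Pr(S_l(k)>\eta)>\beta\text{ for some }l\big\}.\tag{2}$$

**Lemma 3.** Under Assumption 1, for every exact weight-based algorithm and every $M\ge M_0$, the time $T$ is finite. If the event

$$\mathcal B=\Big\{\prod_{k=0}^T\|\mathbf P(k)\|\le M\Big\}$$

has probability at least $1-\zeta$, then

$$\delta\ge\frac{c_1\beta\mu}{4e^2N\ln M}.$$

*Proof:* We divide the argument into five parts.

**Part 1: $T$ is finite.** Let $\boldsymbol\Phi(k)=\mathbf P(k-1)\cdots\mathbf P(0)$. The set $\mathcal X_R$ contains a basis of $\mathbb R^N$. Exactness and linearity therefore give $\Phi_{1l}(k)/w_1(k)\to1/N$ almost surely for every $l$. In particular, $\Phi_{12}(k)/\Phi_{11}(k)\to1$.

On the other hand, $\|\mathbf P(k)-\mathbf I\|\le2\sum_la_l(k)$. If $\sum_lS_l(\infty)\le1/8$, then $\|\boldsymbol\Phi(k)-\mathbf I\|\le e^{1/4}-1<1/3$ for all $k$, which forces $|\Phi_{12}(k)/\Phi_{11}(k)|<1/2$. So $\sum_lS_l(\infty)>1/8$ almost surely, and some $l$ has

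$$\Pr\big(S_l(\infty)>1/(8N)\big)\ge1/N.$$

Since $\eta\le1/(8N)$ and $\beta<1/N$, the time $T$ is finite.

**Part 2: the test.** Fix a node $i$ that attains (2), and set

$$Y=\min\{1,S_i(T)\},\qquad \mathcal Q=\{S_l(T-1)\le\eta\text{ for all }l\ne i\}.$$

The variable $Y$ and the event $\mathcal Q$ depend on the weights of disjoint sets of nodes, so they are independent. By (2),

$$\mathbb E[Y^\nu]\ge\beta\mu,\qquad \Pr(\mathcal Q^c)\le N\beta.\tag{3}$$

For each $j\in\mathcal N_i^{out}$, choose a node $l_j\notin\{i,j\}$. With $\mathbf e_l$ denoting the standard basis vectors, consider the inputs

$$\mathbf x^j(\theta)=\mathbf 1+\theta(\mathbf e_i-\mathbf e_{l_j}),\qquad|\theta|\le\rho.$$

They lie in $\mathcal X_R$, and by Assumption 1 they are equivalent under $\sim_{\{j\}}$. On input $\mathbf x^j(\theta)$, node $j$ can compute

$$f_j(\theta)=\sum_{k=0}^T|p_{ji}(k)s_i(k)|.$$

For fixed weights, $f_j$ has the form required in Lemma 2. Since $0\le\psi\le e^2$,

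$$\mathbb E\,\psi(f_j(\theta))-\mathbb E\,\psi(f_j(-\theta))\le e^2\delta.\tag{4}$$

Thus $W=\sum_{j\in\mathcal N_i^{out}}J(f_j)$ satisfies $\mathbb E W\le e^2N\delta$.

**Part 3: the traffic on $\mathcal B\cap\mathcal Q$.** Define

$$\tau_j=\sum_{k=0}^T|p_{ji}(k)|\prod_{r=0}^{k-1}|p_{ii}(r)|,\qquad H(t)=\sum_{k=t}^Ta_i(k)\prod_{r=t}^{k-1}|p_{ii}(r)|.$$

We have $H(T+1)=0$ and

$$H(t)=a_i(t)+|p_{ii}(t)|H(t+1)\le\|\mathbf P(t)\|\max\{1,H(t+1)\}.$$

On $\mathcal B$, backward induction gives $H(t)\le M$. Each product in the definition of $H(t)$ is also at most $M$, so $H(t)\le MS_i(T)$. Hence

$$H(t)\le MY.\tag{5}$$

For a lower bound, put $\bar a(k)=\min\{1,a_i(k)\}$. Since $|p_{ii}(k)|\ge1-\bar a(k)$, telescoping gives

$$\sum_j\tau_j=H(0)\ge1-\prod_{k=0}^T(1-\bar a(k))\ge1-e^{-S_i(T)}\ge Y/2.\tag{6}$$

Let $b(t)=\sum_{l\ne i}p_{il}(t)s_l(t)$ be the inflow to node $i$. On $\mathcal B$ we have $\|\mathbf s(t)\|_1\le MN$ for $t\le T$. On $\mathcal B\cap\mathcal Q$ it follows that $\sum_{t<T}|b(t)|\le N^2M\eta$. Moreover,

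$$s_i(k)=(1+\theta)\prod_{r=0}^{k-1}p_{ii}(r)+\sum_{t<k}b(t)\prod_{r=t+1}^{k-1}p_{ii}(r).$$

Together with (5), this gives

$$|f_j(\theta)-\tau_j(1+\theta)|\le\sum_{t<T}|b(t)|H(t+1)\le\Delta,\qquad\Delta:=N^2M^2\eta Y.\tag{7}$$

**Part 4: the signal on $\mathcal B\cap\mathcal Q$.** Call $j$ *heavy* if $\tau_j\ge4\Delta/\rho$. For heavy $j$, (5), (7) and Lemma 2(b) give $J(f_j)\ge\nu\rho\tau_j^\nu/2\ge0$.

By (6), some $j$ has $\tau_j\ge Y/(2N)$. It is heavy because $8N^3M^2\eta/\rho\le M^4\eta\le1$. Since $2N\le M$, it contributes at least $\nu\rho Y^\nu/(2e)=2c_1\nu Y^\nu$ to $W$.

If $j$ is not heavy, (7) gives $\max f_j\le7\Delta/\rho\le M^3\eta Y$. Lemma 2(a) then gives

$$J(f_j)\ge-5e^3\mu\,\nu Y^\nu=-c_1\nu Y^\nu/N.$$

Summing over $j$, we obtain $W\ge c_1\nu Y^\nu$ on $\mathcal B\cap\mathcal Q$.

**Part 5: the remaining executions.** On $\mathcal B$ we have $f_j\le MN\,S_i(T)\le M^2S_i(T)$, so $\psi(\max f_j)\le e^2Y^\nu$. Lemma 2(a) gives $W\ge-c_2\nu Y^\nu$ there. Outside $\mathcal B$, it gives $W\ge-c_2\nu$. In every case,

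$$W/\nu\ge Y^\nu\big[c_1-(c_1+c_2)\mathbb 1_{\mathcal Q^c}\big]-(c_1+c_2)\mathbb 1_{\mathcal B^c}.$$

Take expectations and use (3) and the independence of $Y$ and $\mathcal Q$:

$$\mathbb EW/\nu\ge\frac{c_1\beta\mu}{2}-(c_1+c_2)\zeta=\frac{c_1\beta\mu}{4}.$$

Comparison with $\mathbb EW\le e^2N\delta$ proves the lemma. ∎

*Proof of Theorem 2:* For (a), apply Lemma 3 with $M=\max\{M_0,e^\Lambda\}$. Then $\Pr(\mathcal B)=1$.

For (b), set

$$d=\lceil\log_2(N/\zeta)\rceil,\qquad M=\max\{M_0,(e^2B)^{Nd+1}\},$$

and define $T$ by (2). For a fixed node $l$, divide the iterations $0,\ldots,T-1$ into consecutive blocks, closing a block as soon as the activity of $l$ within it exceeds $1$. The last block may remain open.

The weights are fresh. Hence, conditionally on the past, a newly started block closes by time $T-1$ with probability at most $\Pr(S_l(T-1)>1)\le\beta\le1/2$. So $d$ or more blocks close with probability at most $2^{-d}$.

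A column has norm at most $1+2a_l(k)\le e^{2a_l(k)}$, and also at most $B$. Use the second bound for the closing iteration of a block and the first for its other iterations. The product of the column norms over any block is then at most $e^2B$.

With probability at least $1-N2^{-d}\ge1-\zeta$, every node has at most $d$ blocks, counting an open one. All column norms are at least one, so their maximum is at most their product. Including iteration $T$, we get

$$\prod_{k=0}^T\|\mathbf P(k)\|\le B(e^2B)^{Nd}\le M.$$

Lemma 3 applies, and $\ln M=O(1+\ln B)$.

Finally, privacy entered only through (4), which involves one observer and two changed coordinates. ∎

**Corollary 1.** Let Assumption 1 hold, and let $\Lambda\ge0$, $K\ge0$ and $B\ge3$. The infimum of $\delta$ over exact weight-based algorithms in each class is as follows.

| Class | Optimal leakage |
|---|---|
| Negativity at most $\Lambda$ | $\Theta\big(1/(1+\Lambda)\big)$ |
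| Nonnegative weights | $\Theta(1)$ |
| $(K,B)$-algorithms | $\Theta\big(1/((K+1)\ln B)\big)$ |
| $(K,B)$-algorithms with fresh weights | $\Theta(1/\ln B)$ |

*Proof:* The lower bounds follow from Theorem 2, since a $(K,B)$-algorithm has negativity at most $(K+1)\ln B$. For the upper bounds we may assume that the denominator exceeds a large constant. Otherwise ordinary push-sum suffices, because $\delta\le1$.

The parallel version of Algorithm 1 has fresh weights and a single signed matrix, of norm at most $1+2Ne^L$. Choosing $e^L=(B-1)/(2N)$ gives the fourth row by Theorem 1. Taking $B=e^\Lambda$ gives the first row. The parallel version also gives the third row when $K+1<N$.

When $K+1\ge N$, use the sequential version with

$$n=\Big\lfloor\frac{K+1}N\Big\rfloor,\qquad h=\frac{B+1}2,\qquad e^L=\frac{(h-1)h^{n-1}}N.$$

The activity at step $t$ of a turn is $(\sigma_t-\sigma_{t-1})Z_i/(1+\sigma_{t-1}Z_i)$. This is at most $h-1$: for $t=1$ because $Z_i\le Ne^L$, and for $t\ge2$ because $\sigma_t=h\sigma_{t-1}$. Every column norm is therefore at most $2h-1=B$. Also,

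$$L\ge\frac{(K+1)\ln B}{4N}-\ln(2N),$$

so Theorem 1 gives the third row. ∎

**Remark 1.** Corollary 1 quantifies the trade-off between privacy and delay discussed in [1, Remarks 2 and 3]. To reach a small leakage $\delta$ with fresh weights, the bound $B$ must be $e^{\Omega(1/\delta)}$, however large $K$ is. With $B\ge3$ fixed and weights dependent over time, $\Theta(1/\delta)$ signed iterations are necessary and sufficient.

**Remark 2.** Additive noise does not evade Theorem 2 when the scale of the data is unknown. Suppose that each $s$-message of an exact weight-based algorithm acquires an additive, almost surely finite term. Suppose also that the joint law of these terms and the weights does not depend on $\mathbf x$. This covers data-independent offsets and correlated noise injected into the states. Use the input $\lambda\mathbf x^j(\theta)$, divide the observed messages by $\lambda$, and let $\lambda\to\infty$. Since $\psi$ is bounded and continuous, (4) follows for the noise-free messages, with $\delta$ the leakage of the noisy algorithm. The rest of the proof is unchanged.

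## IV. Extended Privacy-Preserving Average Consensus with Nonnegative Weights

In a weight-based algorithm, a node forwards the same fraction of its own input as of the mass it has received. We now let each node keep the unreleased part of its input in a separate *reservoir*. The network starts with a tiny random amount of mass and mixes it with random positive weights. The reservoirs empty so slowly that each new portion is hidden by the fluctuations of the mass already in circulation.

Fix $0<\varepsilon<1/N$. For each node $i$, fix a probability density $F_i$ on $\mathbb R^{\mathcal N_i^{out}}$ such that $\sqrt{F_i}$ is continuously differentiable and has compact support in

$$\Big\{\mathbf q:\ q_j>\varepsilon\text{ for all }j,\quad 1-\sum_jq_j>\varepsilon\Big\}.$$

The normalized square of a smooth bump function will do.

---

**Algorithm 2:** Push-sum with slow release

1. An integer $K\ge1$ is public. Set
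$$L=K^{1/4},\qquad\gamma=\frac LK,\qquad\phi_k=\frac{e^{\gamma k}-1}{e^L-1},\qquad\lambda_k=\phi_{k+1}-\phi_k.$$
2. Node $i$ independently draws $\xi_i$ uniformly from $[0,L]$ and forms the seed $z_i=e^{-\xi_i}x_i$. It sets $s_i(0)=z_i$ and places $x_i-z_i$ in its reservoir.
3. At iteration $k=0,\ldots,K-1$:
   - (a) Node $i$ moves the fraction $\lambda_k/(1-\phi_k)$ of its current reservoir into its state. The result is $u_i(k)=s_i(k)+\lambda_k(x_i-z_i)$.
   - (b) It draws a fresh vector $\mathbf q$ from $F_i$ and sends $m_{ji}(k)=q_ju_i(k)$ to each out-neighbor $j$.
   - (c) It sets $s_i(k+1)=u_i(k)-(\operatorname{div}\mathbf m(k))_i$.
4. At iteration $K$ the reservoirs are empty. The nodes set $\mathbf w(K)=\mathbf 1$ and run ordinary push-sum.

---

Every operation on the data splits or merges mass using nonnegative, data-independent fractions. All random choices are independent across nodes and iterations.

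**Theorem 3.** Under Assumption 1, Algorithm 2 is exact, and all its $s$-states, reservoirs and $s$-messages lie in $[0,N\alpha]$. Its leakage satisfies

$$\delta\le CK^{-1/4},$$

where $C$ depends only on $N$, $R$, $\varepsilon$ and the densities $F_i$.

*Proof:* Nonnegativity and conservation of mass give the stated range, and Fact 1 gives exactness. Fix $\mathbf x\sim_{\mathcal A}\mathbf x'$, scale so that $\alpha=1$, and take $\mathbf g$ from Lemma 1.

**Part 1: each release is small relative to the state.** Put $v_k=e^{\gamma k-L}$ for all integers $k$. Since $L\ge1$ and $\gamma\le1$,

$$\lambda_k=v_k\frac{e^\gamma-1}{1-e^{-L}}\le4\gamma v_k.$$

For $0\le k\le K$, the mass in circulation is

$$\sum_ls_l(k)=\sum_l\big[(1-\phi_k)z_l+\phi_kx_l\big]\ge N\big[(1-\phi_k)e^{-L}+\phi_k\big]=Nv_k.$$

Any node can be reached from any other by a walk of exactly $N$ steps when self loops are allowed. Every entry of a product of $N$ consecutive mixing matrices is therefore at least $\varepsilon^N$. Releases only add mass, so $s_i(k)\ge\varepsilon^NNv_{k-N}$ for $N\le k\le K$.

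For $k<N$, we have $s_i(k)\ge\varepsilon^Nz_i\ge\varepsilon^Nv_{k-N}/R$. Since $v_{k-N}\ge e^{-N}v_k$, both cases give

$$\frac{\lambda_k}{u_i(k)}\le C_1\gamma,\qquad C_1=4R(e/\varepsilon)^N.\tag{8}$$

**Part 2: the seeds.** The variable $\ln z_i$ is uniform on $[\ln x_i-L,\ln x_i]$, and $|\ln(x_i'/x_i)|\le2\ln R$. The two seed vectors can thus be coupled to agree except with probability $2N\ln R/L$. Condition on a common seed vector $\mathbf z$.

**Part 3: a change of variables.** In the execution on $\mathbf x'$, put $\tilde{\mathbf m}(k)=\mathbf m'(k)-\lambda_k\mathbf g$. Since $\operatorname{div}\mathbf g=\mathbf x'-\mathbf x$,

$$\mathbf s'(k+1)=\mathbf s'(k)+\lambda_k(\mathbf x-\mathbf z)-\operatorname{div}\tilde{\mathbf m}(k).$$

This is the same recursion that determines $\mathbf s$ from $\mathbf m$. Also, $\tilde{\mathbf m}=\mathbf m'$ on edges touching $\mathcal A$. The random choices of a node in $\mathcal A$ are determined by its input, seed, states and outgoing messages. Consequently, one and the same function produces $\mathcal I_{\mathcal A}(\mathbf x)$ from $(\mathbf m(k))_{k<K}$ and $\mathcal I_{\mathcal A}(\mathbf x')$ from $(\tilde{\mathbf m}(k))_{k<K}$. It suffices to compare the laws of these two sequences.

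**Part 4: comparison of the laws.** Condition on a common history before iteration $k$ that is possible under both laws. The states then agree. Under either law, the outgoing vectors of different nodes are conditionally independent. For node $i$ they are distributed as

$$u_i(k)\,\mathbf q\qquad\text{and}\qquad u_i(k)\big[(1+t)\mathbf q+\mathbf b\big],$$

respectively, where $\mathbf q\sim F_i$ and

$$t=\frac{\lambda_k(x_i'-x_i)}{u_i(k)}>-1,\qquad\mathbf b=-\frac{\lambda_k}{u_i(k)}(g_{ji})_{j\in\mathcal N_i^{out}}.$$

By (8), $|t|+\|\mathbf b\|_1\le N^2C_1\gamma$.

Let $F_i^{t,\mathbf b}$ be the density of $(1+t)\mathbf q+\mathbf b$. Since $\sqrt{F_i}$ is continuously differentiable with compact support, the map $(t,\mathbf b)\mapsto(F_i^{t,\mathbf b})^{1/2}$ is Lipschitz into $L^2$ on $|t|+\|\mathbf b\|_1\le1/2$. Hence, on that set,

$$1-\int\big(F_iF_i^{t,\mathbf b}\big)^{1/2}=\frac12\Big\|F_i^{1/2}-(F_i^{t,\mathbf b})^{1/2}\Big\|_2^2\le C_2\big(|t|+\|\mathbf b\|_1\big)^2.$$

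Taking $C_2\ge4$ makes this inequality valid for all $t>-1$ and all $\mathbf b$.

The Hellinger affinity $\int\sqrt{FF'}$ is multiplicative over independent coordinates. So the conditional affinity at iteration $k$ is at least $1-C_3\gamma^2$, uniformly over common histories, where $C_3=N^5C_1^2C_2$. Integrating out the iterations from last to first shows that the two sequences have affinity at least $1-C_3K\gamma^2$.

Two laws with affinity at least $1-\omega$ are at total variation distance at most $\sqrt{2\omega}$. Adding the error from Part 2, we obtain

$$\delta\le\frac{2N\ln R}{L}+\gamma\sqrt{2C_3K}=\big(2N\ln R+\sqrt{2C_3}\big)K^{-1/4}.\qquad∎$$

On a fixed network, Algorithm 2 therefore reaches leakage $\delta$ after a delay of $O(\delta^{-4})$ iterations. The next result shows that a delay polynomial in $1/\delta$ is unavoidable for mixing nonnegative mass, whatever the nodes store.

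**Theorem 4.** Let Assumption 1 hold. Suppose that an algorithm sends one message $m_e(k;\mathbf x)\in[0,\mathbf 1^T\mathbf x]$ of mass on each edge $e$ at each iteration. Suppose that these messages are linear in $\mathbf x$, with random coefficients whose law does not depend on $\mathbf x$. Let

$$\bar s_i(\mathbf x)=x_i-\sum_{k<K}\mathbb E\big(\operatorname{div}\mathbf m(k;\mathbf x)\big)_i$$

be the expected total mass held by node $i$ after $K$ iterations. If $\bar s_i(\mathbf e_i)-\bar s_i(\mathbf e_l)\le1/2$ for some $i\ne l$, then $\delta\ge\rho/(4N^2K)$.

*Proof:* Put $t_{e,a}=\sum_{k<K}\mathbb E\,m_e(k;\mathbf e_a)$. Let $j$ be an endpoint of $e$, and let $a,b\ne j$. On the inputs $\mathbf 1\pm\rho(\mathbf e_a-\mathbf e_b)$, node $j$ observes the total flow on $e$, which lies in $[0,KN]$. Hence

$$2\rho\,|t_{e,a}-t_{e,b}|\le KN\delta.$$

This covers every pair $a,b$ except the two endpoints of $e$, which we compare through a third node. Thus $|t_{e,a}-t_{e,b}|\le KN\delta/\rho$ for all $a,b$. Fewer than $2N$ edges touch $i$, so

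$$\frac12\le1-\bar s_i(\mathbf e_i)+\bar s_i(\mathbf e_l)\le\sum_{e\text{ touching }i}|t_{e,i}-t_{e,l}|\le\frac{2N^2K\delta}{\rho}.\qquad∎$$

## V. Conclusions

For positive inputs of bounded ratio and graphs satisfying Assumption 1, we determined the order of the smallest statistical leakage attainable with data-independent coupling weights drawn independently across nodes. It is $1/(1+\Lambda)$ for a negativity budget $\Lambda$. Under a fixed bound on the weights, additional masking iterations improve this order only when the weights are dependent over time. With one reservoir per node, nonnegative weights suffice for arbitrarily small leakage.

Three questions remain open. We have not optimized the dependence on $N$: the constants in Corollary 1 differ by a polynomial factor, and our constant in Theorem 3 is exponential in $N$. There is a gap between the delays $O(\delta^{-4})$ and $\Omega(\delta^{-1})$ in Theorems 3 and 4. Finally, Theorem 2 does not cover weights that are secretly correlated across nodes.

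## Appendix

*Proof of Lemma 2:*

**Part (a).** The argument uses the degree-one case of a Remez-type inequality. Let $f^*=\max f=f(\theta_0)$, and assume $f^*>0$, since otherwise the claim is trivial. Choose a vector $\boldsymbol\omega$ of signs such that the affine function $\ell(\theta)=\boldsymbol\omega^T(\mathbf u+\theta\mathbf v)$ satisfies $\ell(\theta_0)=f^*$. Then $|\ell|\le f$ everywhere.

Let $0<t\le1/2$. If $|\ell|\le tf^*$ somewhere in $[-\rho,\rho]$, the slope of $\ell$ has absolute value at least $f^*/(4\rho)$. The set $\{f\le tf^*\}$ therefore has length at most $8\rho t$. It follows that

$$\frac1{2\rho}\int_{-\rho}^{\rho}\ln\frac{f^*}{f(\theta)}\,d\theta\le\int_0^\infty\min\{1,4e^{-r}\}\,dr=1+\ln4<\frac52.$$

For $0<t\le1$, we have $\psi(tf^*)\ge t^\nu\psi(f^*)\ge(1-\nu\ln(1/t))\psi(f^*)$. Since $\psi(f(-\theta))\le\psi(f^*)$,

$$J(f)\ge-\frac{\nu\,\psi(f^*)}{\rho}\int_0^\rho\ln\frac{f^*}{f(\theta)}\,d\theta\ge-5\nu\,\psi(f^*).$$

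**Part (b).** Here $f\le2\tau\le M^2$, so $\psi(f)=f^\nu$. Let $\chi(t)=(1+t)^\nu-(1-t)^\nu$. This function is odd. Convexity of $u\mapsto u^{\nu-1}$ gives $\chi'(t)\ge2\nu$, and hence $\chi(t)\ge2\nu t$ for $0\le t<1$.

The hypothesis gives $f(\theta)\ge\tau(1+\theta-\rho/4)$ and $f(-\theta)\le\tau(1-\theta+\rho/4)$. Therefore

$$J(f)\ge\frac{\tau^\nu}{\rho}\int_{-\rho/4}^{3\rho/4}\chi(t)\,dt=\frac{\tau^\nu}{\rho}\int_{\rho/4}^{3\rho/4}\chi(t)\,dt\ge\frac{\nu\rho\tau^\nu}{2}.\qquad∎$$
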